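\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pav}{P^{\mathrm{av}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The approximability of submodular minimization on every system of two variables per inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Submodular minimization on every two-variable system}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonnegative submodular function over bounded integer vectors, subject to inequalities with at most two variables each. Hochbaum's $2$-approximation for this problem requires a monotone objective or constraints with the round-up property. We drop both requirements and bound the best attainable factor for each individual system of constraints. Let $N$ be the sum of the ranges of the variables. Every system has a \emph{switching number} $\sigma$, defined by the induced matchings of its conflict graph. We give a randomized polynomial time algorithm with factor $O(\sqrt{\sigma/\log N}+\log(\sigma+2))$. On every system, polynomially many value queries cannot give a factor better than $\Omega(\sqrt{\sigma/\log N})$. A single algorithm is therefore optimal on all systems, up to a constant factor and an additive $O(\log\log N)$.

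For $n$ variables the factor is $O(\sqrt{n/\log n})$, however large the multiplicities, and this is tight. We also extend the factor $2$ itself, deterministically, to all systems whose packing conflicts, or whose covering conflicts, have bounded induced matching number. Both of Hochbaum's cases have packing conflicts of induced matching number zero.
\end{abstract}

\section{Introduction}

This paper determines, up to a constant factor and a doubly logarithmic additive term, how well a nonnegative submodular function can be minimized over any given system of inequalities with at most two variables each. The function need not be monotone and the system need not have any rounding property. The answer depends on one combinatorial parameter of the system.

A function $f$ on a box of integer vectors, or multi-sets, is \emph{submodular} if $f(\x)+f(\y)\ge f(\x\wedge\y)+f(\x\vee\y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. For $V=\{1,\dots,n\}$ and a list $A$ of pairs, the problem is
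\[
\mbox{(SM2-multi)}\qquad
\begin{array}{ll}
\min & f(\x)\\
\mbox{subject to }\ & a_{ij}x_i+b_{ij}x_j\ge c_{ij}\quad\mbox{for all }(i,j)\in A\\
& x_i\in\{0,1,\dots,u_i\}\quad\mbox{for all }i\in V.
\end{array}
\]
The binary case is called SM2. The function $f$ is nonnegative, rational and given by a value oracle. We assume that the system is feasible, that all $u_i\ge1$, and that $N=\sum_i u_i\ge4$. The optimal value is $\OPT$. ``Polynomial'' means polynomial in $N$ and in the encoding lengths of the constraints and function values.

The input also contains a set $D\subseteq V$, with the promise that $f$ is nondecreasing in each variable outside $D$. The choice $D=V$ promises nothing, and $D=\emptyset$ says that $f$ is monotone.

A \emph{literal} is a statement ``$x_i\ge p$'' (positive) or ``$x_i<p$'' (negative), for an integer $p$, that holds in some but not all feasible solutions. The \emph{conflict graph} $H$ has the literals as nodes, and joins two of them if no feasible solution satisfies both. A \emph{packing edge} of $H$ joins two positive literals on variables of $D$. A \emph{covering edge} joins two negative literals. A matching is \emph{induced} if no edge of $H$ joins two different edges of the matching. We define:
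\begin{itemize}
\item $\nu^+$, the largest size of an induced matching of packing edges;
\item $\nu^-$, the largest size of an induced matching of covering edges;
\item the \emph{switching number} $\sigma$, the largest $s$ such that $H$ has an induced matching made of $s$ packing edges and $s$ covering edges.
\end{itemize}
Our main result is that the best approximation factor for a system is essentially $\sqrt{\sigma/\log N}$.

\subsection{Related research}

The closest work is that of Hochbaum \cite{Hoc}. She gave a $2$-approximation for SM2-multi when $f$ is monotone, and also when the system has the \emph{round-up property}, meaning that every feasible half-integral vector lies below a feasible integer vector. This extends the $2$-approximation for linear objectives of Hochbaum, Megiddo, Naor and Tamir \cite{HMNT}, and those for submodular vertex cover \cite{GKTW,IN,KY}. For vertex cover, no factor $2-\epsilon$ is attainable with polynomially many queries \cite{GKTW}. We know of no published guarantee for general SM2 when both of Hochbaum's hypotheses fail. Recent work on constraints closed under a majority operation \cite{DHL,KZ} concerns additive costs and fixed constraint languages.

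Svitkina and Fleischer \cite{SF} proved tight worst-case bounds of order $\sqrt{n/\log n}$ for submodular sparsest cut and load balancing. Abboud and Schwartz \cite{AS} did the same for submodular linear ordering.

We use several ideas from earlier work. The binarization and the closure relaxation are from \cite{HN,HMNT,Hoc}. Minimizing a submodular function minus a random linear function is from \cite{SF}, and so, in essence, is the pair of functions in our lower bound. Bounding the value of a nested expression in unions and intersections term by term is also central in \cite{AS}. Lemma~\ref{lem:ratio} removes neighborhoods of sampled nodes, in the spirit of Kleitman and Winston \cite{KW}. Lemma~\ref{lem:cover} is a standard exponential weights argument \cite{You}. Lemma~\ref{lem:halve} compares independent samples, as proofs of $\epsilon$-net theorems do \cite{HW}.

\subsection{Contributions here}

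The closure relaxation yields partial solutions, and we combine several of them into a feasible solution. Two facts control the cost. First, a conflict graph without large induced matchings admits a small random family of linear functions, one of which is likely to correlate with the optimum. This gives a cheap fractional cover of the conflicts by partial solutions. Second, sampling from this cover halves the induced matching number of the remaining conflicts in expectation. The square root terms in the cost then form a geometric series, which avoids the factor $\log N$ of ordinary set cover rounding.

\medskip\noindent{\bf Summary of contributions:}
\begin{enumerate}
\item Every SM2-multi problem has a randomized polynomial time approximation with factor $O(\sqrt{\sigma/\log N}+\log(\sigma+2))$ (Theorem~\ref{thm:main}). The algorithm does not need to know $\sigma$.
\item On \emph{every} system, polynomially many queries give a factor no better than $\Omega(\sqrt{\sigma/\log N})$, even for an algorithm designed for that system and allowed unlimited computation (Theorem~\ref{thm:lower}). In particular, the hypotheses of \cite{Hoc} cannot simply be deleted from a constant factor guarantee.
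\item In terms of the number of variables the optimal factor is $\Theta(\sqrt{n/\log n})$. The upper bound does not depend on the multiplicities (Corollary~\ref{cor:tight}).
\item The factor $2$ is attained deterministically in polynomial time whenever $\min\{\nu^+,\nu^-\}$ is bounded (Theorem~\ref{thm:two}). Each hypothesis of \cite{Hoc} implies $\nu^+=0$.
\end{enumerate}

\section{Notations and preliminaries}\label{sec:prelim}

Logarithms are to base $2$ unless written $\ln$. Let $W=\{(i,p): i\in V,\ 1\le p\le u_i\}$, and identify a vector $\x$ with the set $X=\{(i,p)\in W:p\le x_i\}$. The family $\B$ of these sets contains $\emptyset$ and $W$ and is closed under union and intersection. The function $f$ is submodular on $\B$. Since it is nonnegative,
\begin{equation}\label{eq:subadd}
\max\{f(X\cap Y),f(X\cup Y)\}\le f(X)+f(Y)\qquad\mbox{for }X,Y\in\B.
\end{equation}
We write $w$ for the literal ``$w\in X$'' and $\bar\ell$ for the negation of a literal $\ell$.

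The feasible sets are the solutions of a 2SAT formula of polynomial size \cite{HMNT}. It has the clauses $(i,p+1)\Rightarrow(i,p)$. For each inequality and each pair of values violating it, one further clause excludes that pair, along with all pairs reached by moving the variables in the directions that decrease the left hand side. A clause with two negative (positive) literals comes only from an inequality with two negative (positive) coefficients.

Using a 2SAT algorithm \cite{EIS}, we find the least and greatest feasible value of each variable, shrink the box to these values, and translate it to the origin. We keep the original value of $N$, so $|W|\le N$. If $W=\emptyset$ there is only one solution, so assume $W\ne\emptyset$. The nodes of $H$ are now exactly the literals $w,\bar w$ for $w\in W$, and the formula has no unit clauses. The graph $H$ is also computed by 2SAT. We write $\ell\sim\ell'$ for adjacency in $H$; note that $\ell\sim\bar\ell$.

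Two sets of literals are \emph{separated} if no literal of one is adjacent to a literal of the other. Separated edges are disjoint, so an induced matching is the same as a family of pairwise separated edges. The next fact is well known.

\begin{lemma}\label{lem:helly}
A set of literals is satisfied by some feasible set if and only if it is independent in $H$.
\end{lemma}
{\bf Proof:} Necessity is clear, as is sufficiency for at most two literals. Given a larger independent set, choose three of its literals. By induction, for each of the three there is a feasible set satisfying all literals except possibly that one. The elementwise majority of these three sets satisfies all the literals. It also satisfies every two-literal clause that all three sets satisfy, so it is feasible. \qed

\begin{lemma}\label{lem:param}
\begin{enumerate}
\item[(a)] $\sigma\le\min\{\nu^+,\nu^-\}$ and $\nu^+\le|D|/2$.
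\item[(b)] If $D=\emptyset$, or the system has the round-up property, then $\nu^+=0$.
\item[(c)] The 2SAT formula has $\nu^+$ clauses $\bar z\vee\bar z'$ whose pairs $zz'$ form an induced matching of $H$ and involve $2\nu^+$ distinct variables. The symmetric statement holds for $\nu^-$.
\end{enumerate}
\end{lemma}
{\bf Proof:} (a) The first inequality is immediate. Of two positive literals on the same variable, one implies the other. They are not adjacent, and every neighbor of the weaker one is a neighbor of the stronger one. Hence they cannot both lie in an induced matching.

(b) The case $D=\emptyset$ follows from (a). Assume the round-up property and let $\x$ be a maximal feasible vector. Suppose that a feasible $\y$ has $y_i>x_i$. Repeatedly replace $\y$ by a feasible integer vector above $(\x+\y)/2$. This preserves $y_i>x_i$ and at least halves each deficit $\max\{x_j-y_j,0\}$. Eventually $\y\ge\x$, contradicting maximality. So $\x$ is the greatest feasible vector, and it satisfies all positive literals.

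(c) Let $w\sim w'$ be a packing edge, and consider the implication digraph of the formula. The literals reachable from $w$ include no complementary pair, and neither do those reachable from $w'$. If their union included none, then making all of them true in a feasible set would leave every clause satisfied, contrary to $w\sim w'$. Thus some $\ell$ is reachable from $w$ and $\bar\ell$ from $w'$. By contraposition there is a path from $w$ to $\bar w'$.

This path has an arc from a positive literal $z$ to a negative literal $\bar z'$. So $\bar z\vee\bar z'$ is a clause, $w$ implies $z$, and $w'$ implies $z'$. Replace each edge $ww'$ of an induced matching by such an edge $zz'$. A conflict between two new edges would give a conflict between the original ones, so the new edges are pairwise separated. Their variables are distinct by the argument in (a). \qed

\section{Some of the problems covered by the results}\label{sec:examples}

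Table~\ref{tab:1} lists consequences of the theorems proved below. Its first row is the result of \cite{Hoc}.

\begin{table}[htb]
\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
{\bf Problem} & {\bf Parameter} & {\bf Factor}\\ \hline\hline
Round-up system, or monotone $f$ & $\nu^+=0$ & $2$\\
Vertex cover with split exclusion graph & $\nu^+\le1$ & $2$\\
$k$ packing inequalities & $\sigma\le k$ & $O(\sqrt{k/\log N}+\log(k+2))$\\
$k$ non-monotone variables & $\sigma\le k/2$ & $O(\sqrt{k/\log N}+\log(k+2))$\\
Switching on $k$ pairs & $\sigma=\lfloor k/2\rfloor$ & $\Theta(\sqrt{k/\log k})$\\
General SM2 and SM2-multi & $\sigma\le n/2$ & $\Theta(\sqrt{n/\log n})$\\ \hline
\end{tabular}
\end{center}
\caption{Approximation factors attained in polynomial time.}\label{tab:1}
\end{table}

\noindent{\bf Vertex cover with exclusions.} Given graphs $(V,E_1)$ and $(V,E_2)$, the problem is
\[
\min\{f(\x):\ x_i+x_j\ge1\ \ (ij\in E_1),\quad x_i+x_j\le1\ \ (ij\in E_2),\quad \x\mbox{ binary}\}.
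\]
A single edge in $E_2$ can destroy the round-up property. By Lemma~\ref{lem:param}(c), $\nu^-$ and $\nu^+$ are at most the induced matching numbers of the two graphs. The factor $2$ therefore holds if either graph is, for instance, a split graph, a complete multipartite graph, or a union of boundedly many cliques. Arbitrary constraints $x_i\le x_j$ may be added.

\medskip\noindent{\bf Few packing inequalities or few non-monotone variables.} Call an inequality \emph{packing} if both its coefficients are negative. If there are $k$ of them, or more generally if $k$ variables meet them all, then $\nu^+\le k$ by Lemma~\ref{lem:param}(c). If $f$ is nondecreasing in all but $k$ specified variables, then $\nu^+\le k/2$. In both cases the factor is $2$ for fixed $k$.

\medskip\noindent{\bf Switching.} The switching problem of Iwata and Nagano \cite{IN} has binary variables and constraints $x_i+x'_i=1$ for $i=1,\dots,k$. For $D=V$ the conflict graph consists of $k$ disjoint $4$-cycles, each with one packing edge and one covering edge. An induced matching uses at most one edge of each cycle, so $\sigma=\lfloor k/2\rfloor$.

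\medskip\noindent{\bf Packing or covering.} Take binary variables $x_i$, $x'_j$ and $s$, with $D=V$. Impose any constraints $x_i+x_j\le1$ on the first group, any constraints $x'_i+x'_j\ge1$ on the second, and $x_i\le s\le x'_j$ for all $i,j$. Both $\nu^+$ and $\nu^-$ can be linear in $n$. All packing edges lie in the first group and all covering edges in the second, and $x_i=1$ conflicts with $x'_j=0$. Hence $\sigma=0$, so $\sigma$ can be far smaller than both one-sided parameters.

\section{The closure relaxation and partial solutions}\label{sec:closure}

\subsection{Optimizing over partial solutions}

A set $Q$ of literals is \emph{closed} if $\ell\in Q$ and $\ell\sim\ell'$ imply $\bar\ell'\in Q$. For closed $Q$ define
\[
X^+(Q)=\{w\in W:w\in Q\},\qquad X^-(Q)=\{w\in W:\bar w\notin Q\}.
\]
Both sets are in $\B$, because $(i,p+1)$ conflicts with the negation of $(i,p)$. The \emph{cost} of $Q$ is
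\[
g(Q)=f(X^+(Q))+f(X^-(Q)).
\]
The map $X^+$ preserves unions and intersections and $X^-$ interchanges them, so $g$ is submodular on the closed sets. This is the relaxation of \cite{Hoc}, written in terms of literals.

Let $y^Q$ be the vector indexed by literals with $y^Q(\ell)=\mathbf 1[\ell\in Q]-\mathbf 1[\bar\ell\in Q]$. A \emph{partial solution} is a closed set $P$ that contains no complementary pair. It \emph{fixes} $\ell$ if it contains $\ell$ or $\bar\ell$, and it \emph{hits} a set of literals if it fixes one of them.

The literals true in a feasible set form a partial solution that fixes everything. For a chosen optimal set we call it $P^*$ and put $y^*=y^{P^*}$. Then $g(P^*)=2\,\OPT$.

\begin{lemma}\label{lem:sfm}
Given a rational vector $\phi$ and a set $R$ of literals, in polynomial time one can minimize $g(P)-\ip{\phi}{y^P}$ over the partial solutions $P\supseteq R$, or find that there are none.
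\end{lemma}
{\bf Proof:} A submodular function on the closed sets of a digraph, with some nodes forced in or out, can be minimized in strongly polynomial time \cite{IFF,Sch}. The term $\ip{\phi}{y^Q}$ is modular. So we can find a minimizer $Q$ among the closed sets that contain $R$ and contain no negation of a literal of $R$. These sets include all partial solutions containing $R$.

Let $P=\{\ell\in Q:\bar\ell\notin Q\}\supseteq R$. Suppose $\ell\in P$ and $\ell\sim\ell'$. Then $\bar\ell'\in Q$. Also $\ell'\notin Q$, since otherwise $\bar\ell\in Q$. Thus $P$ is a partial solution. We have $y^P=y^Q$, and $X^+(P)$ and $X^-(P)$ are the intersection and the union of $X^+(Q)$ and $X^-(Q)$. Hence $g(P)\le g(Q)$. \qed

\subsection{Combining partial solutions}

\begin{lemma}\label{lem:complete}
Let $P_1,\dots,P_s$, $s\ge1$, be partial solutions that together hit all packing edges, or together hit all covering edges. Then a feasible set $X$ with $f(X)\le\sum_jg(P_j)$ can be found in polynomial time.
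\end{lemma}
{\bf Proof:} For $Z\in\B$ let $P\circ Z=(Z\cap X^-(P))\cup X^+(P)$. This makes the literals of $P$ true and leaves the rest of $Z$ unchanged. By (\ref{eq:subadd}),
\begin{equation}\label{eq:overwrite}
f(P\circ Z)\le f(Z)+g(P).
\end{equation}
Moreover, $P\circ W=X^-(P)$ and $P\circ\emptyset=X^+(P)$ have value at most $g(P)$.

If $Z$ is feasible, then so is $P\circ Z$. Indeed, suppose that two adjacent literals are true in $P\circ Z$. Neither is in $P$, because the negation of the other would then be in $P$. So both are true in $Z$, which is impossible. Lemma~\ref{lem:helly} now gives feasibility.

Let $F\subseteq W$ be the elements fixed by no $P_j$, and let
\[
\Psi(Z)=P_1\circ(P_2\circ\cdots(P_s\circ Z)\cdots).
\]
The set $\Psi(Z)$ agrees with $Z$ on $F$, and outside $F$ it does not depend on $Z$. By (\ref{eq:overwrite}) and the sentence after it, $f(\Psi(W))$ and $f(\Psi(\emptyset))$ are at most $\sum_jg(P_j)$.

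If all covering edges are hit, the negative literals of $F$ are independent. So 2SAT finds a feasible $Z$ disjoint from $F$, and $X=\Psi(Z)=\Psi(\emptyset)$ is as required.

If all packing edges are hit, 2SAT finds a feasible $Z$ containing every element of $F$ whose variable is in $D$. Then $X=\Psi(Z)$ is feasible. It is contained in $\Psi(W)$ and differs from it only in variables outside $D$. Therefore $f(X)\le f(\Psi(W))$. \qed

\begin{lemma}\label{lem:average}
Let $P_1,\dots,P_M$ be partial solutions, and let $L\le M$ be a positive multiple of $16$. Let $\alpha(\ell)$ be the number of indices $j$ with $\ell\in P_j$. In time polynomial in the input and $M$, one can find a partial solution $\Pav$ with
\[
g(\Pav)\le\frac{16}{L}\sum_{j=1}^Mg(P_j),
\]
such that $|\alpha(\ell)-\alpha(\bar\ell)|\le L/16$ for every $\ell$ that $\Pav$ does not fix.
\end{lemma}
{\bf Proof:} Put $z(\ell)=\alpha(\ell)-\alpha(\bar\ell)$ and $P^{(\lambda)}=\{\ell:z(\ell)\ge\lambda\}$ for $\lambda=1,\dots,M$. If $\ell\sim\ell'$, then $\alpha(\bar\ell')\ge\alpha(\ell)$ and $\alpha(\bar\ell)\ge\alpha(\ell')$, so $z(\bar\ell')\ge z(\ell)$. Hence each $P^{(\lambda)}$ is a partial solution.

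An element $w$ lies in exactly $M+z(w)$ of the $2M$ sets $X^+(P_j),X^-(P_j)$. Let $C_i$ be the set of elements lying in at least $i$ of them. Repeatedly replacing two incomparable sets by their intersection and union turns the $2M$ sets into $C_1,\dots,C_{2M}$, without increasing the sum of their values. Now $X^+(P^{(\lambda)})=C_{M+\lambda}$ and $X^-(P^{(\lambda)})=C_{M+1-\lambda}$. Therefore $\sum_\lambda g(P^{(\lambda)})\le\sum_jg(P_j)$. Take $\Pav$ to be the cheapest $P^{(\lambda)}$ with $\lambda\le L/16$. \qed

\section{Approximations for SM2 and SM2-multi}\label{sec:approx}

\subsection{The factor $2$ for bounded induced matchings}

\begin{theorem}\label{thm:two}
SM2-multi has a deterministic $2$-approximation algorithm whose running time is $N^{2\min\{\nu^+,\nu^-\}}$ times a polynomial.
\end{theorem}
{\bf Proof:} Let $H^+$ be the subgraph of $H$ induced by the positive literals on variables of $D$. The number of maximal independent sets of a graph is at most one more than its number of induced matchings (Alekseev \cite{Ale}; see also Balas and Yu \cite{BY}). So $H^+$ has $O(N^{2\nu^+})$ maximal independent sets. They can be listed with polynomial delay \cite{TIAS}.

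For each such set $J$, use Lemma~\ref{lem:sfm} to find a cheapest partial solution, if there is one, containing the negations of all nodes of $H^+$ outside $J$. It hits all packing edges. For a set $J$ containing the nodes of $H^+$ that lie in $P^*$, the partial solution $P^*$ is a candidate. So the cheapest one found costs at most $2\,\OPT$. Apply Lemma~\ref{lem:complete} to it, with $s=1$.

The same procedure works with the negative literals and $\nu^-$. Run both in parallel and stop when one finishes. \qed

\subsection{The general theorem and a fractional cover of the conflicts}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ and a randomized algorithm with the following guarantee. Given an instance of SM2-multi and an integer $t\ge1$, it runs in time $2^t$ times a polynomial, makes $2^tN^{O(1)}$ value queries, and returns a feasible $X$. With probability at least $1/2$,
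\[
f(X)\le C\left(\sqrt{\sigma/t}+\log(\sigma+2)\right)\OPT .
\]
\end{theorem}
For $t=\lceil\log N\rceil$ the time is polynomial. Taking the best of $r$ runs lowers the failure probability to $2^{-r}$. The proof occupies the rest of this section.

We first estimate $\OPT$. For each $w\in W$ find a cheapest partial solution fixing $w$, and let $\Lambda_0$ be the largest of their costs. Then $\Lambda_0\le2\,\OPT$, and Lemma~\ref{lem:complete} gives a feasible set of value at most $N\Lambda_0$. If $\Lambda_0=0$ we are done. Otherwise we run the algorithm for each $\Lambda=2^j\Lambda_0$ with $0\le j\le\lceil\log N\rceil+1$, and return the best output. The analysis of cost concerns a run with
\begin{equation}\label{eq:guess}
0<g(P^*)\le\Lambda\le4\,\OPT .
\end{equation}
Feasibility and running time will not depend on (\ref{eq:guess}).

A \emph{target} is the node set of one edge of $H$, or the union of two such sets. Let $\T$ be a nonempty family of at most $N^4$ targets. Let $\kappa=\kappa(\T)$ be the largest number of pairwise separated targets in $\T$. Separated targets are disjoint, so $1\le\kappa\le N$. Put
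\[
\tau(k)=1+\sqrt{k/t}.
\]

\begin{lemma}\label{lem:ratio}
Let $\mu$ be a rational probability distribution on $\T$, and let $\gamma(P)$ be the mass of the targets hit by $P$. In time $2^t$ times a polynomial, one can find a partial solution $P$ with $\gamma(P)>0$ such that, with probability at least $1-N^{-14}$,
\begin{equation}\label{eq:ratio}
g(P)\le128\,\tau(\kappa)\,\Lambda\,\gamma(P).
\end{equation}
\end{lemma}
{\bf Proof:} We describe one trial with a guess $k\in\{1,\dots,N\}$ for $\kappa$. Set
\[
\beta=\frac1{16k},\qquad t'=\min\{t,k\},\qquad \rho=\frac1{64\lceil\sqrt{k/t}\,\rceil}\le\frac1{64}\sqrt{t'/k}.
\]
A target is \emph{near} a literal if it contains a neighbor of that literal. Start with $\mu_1=\mu$, and do the following for $j=1,\dots,8k$.
\begin{enumerate}
\item Call a literal \emph{heavy} if the targets near it have $\mu_j$-mass at least $\beta$. Each target $T$ that contains a heavy literal contributes $\mu_j(T)$ to one of its heavy literals. Let $\eta_j$ be the resulting vector on literals. If $\eta_j=0$, abandon the trial.
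\item Draw a literal $\ell_j$ with probability proportional to $\eta_j$.
\item Obtain $\mu_{j+1}$ from $\mu_j$ by removing total mass exactly $\beta$ from the targets near $\ell_j$, emptying them in a fixed order. Place the mass removed from each $T$ on a literal of $T$ adjacent to $\ell_j$. Let $v_j$ be the resulting vector on literals.
\end{enumerate}
Next choose, independently and uniformly, signs $s_j\in\{-1,1\}$ and groups $\pi(j)\in\{1,\dots,t'\}$. The \emph{test vectors} of the trial are
\[
-\eta_j\quad(1\le j\le8k),\qquad\quad \sum_{j=1}^{8k}\epsilon_{\pi(j)}s_jv_j\quad(\epsilon\in\{-1,1\}^{t'}).
\]
Each test vector $\phi$ is a sum of vectors $\phi_T$, $T\in\T$, where $\phi_T$ is supported on $T$ and $\|\phi_T\|_1\le\mu(T)$. Since $y^P$ vanishes on the targets not hit by $P$,
\begin{equation}\label{eq:dom}
\ip{\phi}{y^P}\le\gamma(P)\qquad\mbox{for every partial solution }P.
\end{equation}

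We claim that for $k=\kappa$, with probability at least $\rho/8$, some test vector has $\ip{\phi}{y^*}\ge\rho$.

At step $j$, call a target \emph{light} if it has no heavy literal. A maximal family of pairwise separated light targets has at most $k$ members, and so at most $4k$ literals. Every light target is near one of these literals. This includes the members themselves, since each contains an edge. So the light targets have $\mu_j$-mass at most $4k\beta=1/4$. The total mass of $\mu_j$ is at least $1-8k\beta=1/2$. Hence $\|\eta_j\|_1\ge1/4$, and the trial is not abandoned.

Call step $j$ \emph{good} if $\ip{-\eta_j}{y^*}\ge1/8$ or $\ell_j\in P^*$. If $P^*$ carries less than a quarter of the mass of $\eta_j$, the first alternative holds. Otherwise the second holds with conditional probability at least $1/4$. The number $G\le8k$ of good steps thus satisfies
\[
2k\le\E G\le k+8k\Pr[G\ge k],
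\]
so $\Pr[G\ge k]\ge1/8$.

Fix an outcome of the $8k$ steps with $G\ge k$. If the first alternative ever held, we have the required test vector. Otherwise there is a set $K$ of $k$ indices with $\ell_j\in P^*$. All neighbors of such an $\ell_j$ are false in the optimum, so $\ip{v_j}{y^*}=-\beta$ for $j\in K$. Let
\[
Y_i=\sum_{j:\,\pi(j)=i}s_j\ip{v_j}{y^*},\qquad i=1,\dots,t',
\]
and let $Y'_i$ be the part of this sum with $j\in K$. The best choice of $\epsilon$ gives a test vector with $\ip{\phi}{y^*}=\sum_i|Y_i|$. We have
\[
\E (Y'_i)^2=\beta^2\frac{k}{t'},\qquad
\E (Y'_i)^4\le\beta^4\Big(\frac{k}{t'}+3\Big(\frac{k}{t'}\Big)^2\Big)\le4\beta^4\Big(\frac{k}{t'}\Big)^2 .
\]
The difference $Y_i-Y'_i$ has mean zero and is independent of $Y'_i$. By the inequalities of Jensen and H\"older,
\[
\E|Y_i|\ge\E|Y'_i|\ge\frac{(\E (Y'_i)^2)^{3/2}}{(\E (Y'_i)^4)^{1/2}}\ge\frac\beta2\sqrt{k/t'} .
\]
So $\sum_i|Y_i|$ has mean at least $\frac1{32}\sqrt{t'/k}\ge2\rho$. It never exceeds $8k\beta<1$, so it is at least $\rho$ with probability at least $\rho$. This proves the claim.

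For every test vector $\phi$, use Lemma~\ref{lem:sfm} to minimize $g(P)-(2\Lambda/\rho)\ip{\phi}{y^P}$. If $\ip{\phi}{y^*}\ge\rho$, then by (\ref{eq:guess}) the minimum is at most $\Lambda-2\Lambda<0$. By (\ref{eq:dom}) the minimizer then satisfies
\[
0\le g(P)<\frac{2\Lambda}{\rho}\,\gamma(P)\le128\,\tau(k)\,\Lambda\,\gamma(P).
\]
Since $\rho\ge1/(64N)$, running $O(N\log N)$ trials for each $k$ gives the stated probability. Add to the minimizers found the partial solution of an arbitrary feasible set, which has $\gamma=1$. Among these candidates with $\gamma(P)>0$, return one with the least ratio $g(P)/\gamma(P)$. \qed

\medskip
We say that a call to Lemma~\ref{lem:ratio} \emph{succeeds} if (\ref{eq:ratio}) holds. From now on $L=16\lceil\log N\rceil$.

\begin{lemma}\label{lem:cover}
With $M\le L|\T|$ calls to Lemma~\ref{lem:ratio}, one can find a list $P_1,\dots,P_M$ of partial solutions that hits every target at least $L$ times. If all calls succeed, then $\sum_jg(P_j)\le512\,L\,\tau(\kappa)\,\Lambda$.
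\end{lemma}
{\bf Proof:} Give weight $2^{-h}$ to a target that has been hit $h<L$ times so far, and weight $0$ to the other targets. While the total weight is positive, normalize the weights, call Lemma~\ref{lem:ratio}, and append its output to the list. Each call hits a target of positive weight, so $M\le L|\T|$.

Let $\gamma_j$ be the normalized weight hit by $P_j$. Call $j$ multiplies the total weight by at most $1-\gamma_j/2\le e^{-\gamma_j/2}$. The total starts at $|\T|\le2^L$, and is at least $2^{-L}$ before the last call. Hence $\sum_j\gamma_j\le4L\ln2+1\le4L$. Summing (\ref{eq:ratio}) gives the bound. \qed

\subsection{Rounding the cover}

The algorithm keeps a growing collection of partial solutions. An edge of $H$ is \emph{live} if no kept partial solution hits it. A \emph{round on $\T$} consists of three steps.
\begin{enumerate}
\item Compute the list $P_1,\dots,P_M$ of Lemma~\ref{lem:cover}. Note that $M\ge L$.
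\item Keep the partial solution $\Pav$ of Lemma~\ref{lem:average}.
\item Make $24$ passes through the list, selecting each entry in each pass independently with probability $1/L$. Keep the selected entries, which form the \emph{sample} $S$.
\end{enumerate}
The \emph{charge} of a round is the total cost of what it keeps if all its calls succeed, and $0$ otherwise. Given the list, the expected cost kept is at most $\frac{16+24}{L}\sum_jg(P_j)$. So, conditional on any earlier history,
\begin{equation}\label{eq:charge}
\E[\mbox{charge}]=O(\tau(\kappa(\T))\,\Lambda).
\end{equation}
The next three lemmas hold whether or not the calls succeed.

The sample \emph{isolates} an edge $\ell\ell'$ if some member of $S$ contains $\ell$ and some member contains $\ell'$. The reason for keeping $\Pav$ is that a frequently hit edge which it misses is likely to be isolated.

\begin{lemma}\label{lem:isolate}
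Fix the list and $\Pav$, and let $e$ be an edge of $H$.
\begin{enumerate}
\item[(a)] If $S$ isolates $e$, then $e$ is separated from every edge that no member of $S$ hits.
\item[(b)] If the list hits $e$ at least $L/2$ times and $\Pav$ does not hit $e$, then $S$ isolates $e$ with probability at least $0.9$.
\end{enumerate}
\end{lemma}
{\bf Proof:} A partial solution containing a literal fixes all neighbors of that literal. This gives (a).

For (b), let $e=\ell\ell'$. A partial solution that hits $e$ contains $\bar\ell$ or $\bar\ell'$, because it is closed. So we may assume $\alpha(\bar\ell)\ge L/4$. Lemma~\ref{lem:average} gives $\alpha(\ell)\ge3L/16$. By closedness $\alpha(\bar\ell')\ge\alpha(\ell)$, and Lemma~\ref{lem:average} then gives $\alpha(\ell')\ge L/8$. Each of $\ell,\ell'$ is therefore absent from all members of $S$ with probability at most $(1-1/L)^{24L/8}\le\exp(-3)<0.05$. \qed

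\medskip
Let $d^+$ and $d^-$ be the largest sizes of induced matchings of live packing edges and of live covering edges. The algorithm never computes these numbers.

\begin{lemma}\label{lem:halve}
Suppose that $d^+=d\ge1$, and perform a round on the family $\T$ of live packing edges. Then $\kappa(\T)=d$, and the new value $d'$ of $d^+$ satisfies $\E d'\le d/2$. The same holds for covering edges and $d^-$.
\end{lemma}
{\bf Proof:} The equality $\kappa(\T)=d$ holds by definition. Fix the list and $\Pav$, and take three independent copies $S_1,S_2,S_3$ of the sample. Let $\M_i$ be a maximum induced matching among the edges of $\T$ hit neither by $\Pav$ nor by a member of $S_i$. Choose it as a function of $S_i$ alone. Each $|\M_i|$ is distributed as $d'$.

Retain an edge of $\M_i$ if both other samples isolate it. Given $S_i$, this has probability at least $0.8$, by Lemma~\ref{lem:isolate}(b). Retained edges of the same $\M_i$ are separated. A retained edge of $\M_i$ is also separated from every edge of $\M_j$, $j\ne i$, by Lemma~\ref{lem:isolate}(a) applied to $S_j$. So the retained edges are distinct and form an induced matching within $\T$. It follows that $3\cdot0.8\cdot\E d'\le d$. \qed

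\medskip
Repeating these rounds would give a factor in terms of $\min\{\nu^+,\nu^-\}$. One preliminary round replaces this quantity by $2\sigma$.

\begin{lemma}\label{lem:twosided}
Suppose that $H$ has both packing and covering edges, and let $\T$ consist of all unions of a packing edge and a covering edge. Then $\kappa(\T)\le2\sigma+1$. After a round on $\T$, we have $\min\{d^+,d^-\}\le2\sigma$ with probability at least $0.8$.
\end{lemma}
{\bf Proof:} Given $2\sigma+2$ pairwise separated targets, take the packing edges from half of them and the covering edges from the other half. They form an induced matching that contradicts the definition of $\sigma$.

Fix the list and $\Pav$. If a packing edge and a covering edge were each hit fewer than $L/2$ times, their union would be hit fewer than $L$ times. So all edges of one kind are hit at least $L/2$ times. Say these are the packing edges; the other case is symmetric.

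Let $\M$ be a maximum induced matching among the packing edges not hit by $\Pav$. If $|\M|\le2\sigma$, then $d^+\le2\sigma$ after the round. Suppose $|\M|>2\sigma$. By Lemma~\ref{lem:isolate}(b) and Markov's inequality, with probability at least $0.8$ the sample isolates at least half of $\M$, hence at least $\sigma+1$ of its edges. By Lemma~\ref{lem:isolate}(a), these edges are separated from every covering edge that remains live. The definition of $\sigma$ then forces $d^-\le\sigma$. \qed

\subsection{The approximation algorithm}

\noindent{\bf Proof of Theorem~\ref{thm:main}:} If $H$ has no packing edge or no covering edge, use Theorem~\ref{thm:two}. Otherwise do the following for each value of $\Lambda$.
\begin{enumerate}
\item Perform the round of Lemma~\ref{lem:twosided}.
\item Continue from its outcome in two separate branches. The packing branch performs rounds on the live packing edges, until none is left or $\lceil\log N\rceil+7$ rounds have been made. The covering branch does the same with the live covering edges.
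\item In each branch that ends with no live edge of its kind, apply Lemma~\ref{lem:complete} to the kept partial solutions.
\end{enumerate}
Return the best feasible set found, or an arbitrary feasible set if none was found. There are polynomially many calls to Lemma~\ref{lem:ratio}, each with $2^tN^{O(1)}$ submodular minimizations. This gives the bounds on time and queries.

Consider a run satisfying (\ref{eq:guess}), and put $\Gamma=\sqrt{\sigma/t}+\log(\sigma+2)$. By (\ref{eq:charge}), Step~1 has expected charge $O(\tau(2\sigma+1)\Lambda)=O(\Gamma\Lambda)$.

With probability at least $0.8$, one branch starts with induced matching number $d_0\le2\sigma$. Condition on such an outcome of Step~1 and follow that branch. Let $d_i$ be its induced matching number after $i$ rounds, with $d_i=0$ once no live edge of its kind remains. Lemma~\ref{lem:halve} gives $\E d_i\le2\sigma\,2^{-i}$. Round $i+1$ takes place only if $d_i\ge1$. By (\ref{eq:charge}), the expected total charge of the branch is at most $O(\Lambda)$ times
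\[
\sum_i\Big(\Pr[d_i\ge1]+\E\sqrt{d_i/t}\Big)
\le\sum_{i\ge0}\Big(\min\{1,2\sigma2^{-i}\}+\sqrt{2\sigma2^{-i}/t}\Big)=O(\Gamma).
\]

Since $2\sigma\le N$, the branch ends with a live edge of its kind with probability at most $2^{-7}<0.01$. Step~1 and the branch make at most $(\lceil\log N\rceil+8)LN^4\le48N^6$ calls, so some call fails with probability less than $0.01$. Each of the two charges exceeds $20$ times the bound on its expectation with probability at most $0.05$.

Thus, with probability at least $1-0.2-0.02-0.1>1/2$, the kept partial solutions hit all edges of one kind and have total cost $O(\Gamma\Lambda)$. Lemma~\ref{lem:complete} and $\Lambda\le4\,\OPT$ complete the proof. \qed

\section{A lower bound for every system of constraints}\label{sec:lower}

We embed a hidden set instance of the type used in \cite{SF} into an arbitrary system. The packing edges allow at most one element of each of $\sigma$ pairs. A submodular penalty uses the covering edges to demand at least one.

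\begin{theorem}\label{thm:lower}
Fix any feasible system and any set $D$, with switching number $\sigma\ge1$. Let $q\ge0$ be an integer and $\Delta=\lceil\sqrt{2\sigma\ln(4q+4)}\,\rceil$. For every randomized algorithm that makes at most $q$ value queries and returns a feasible solution, there is a nonnegative submodular $f$, nondecreasing in the variables outside $D$, such that $\OPT\le\Delta$ and the output has value at least $\sigma$ with probability at least $3/4$.
\end{theorem}
{\bf Proof:} Take an induced matching with packing edges $w_iw'_i$ and covering edges $\bar z_i\bar z'_i$, $i=1,\dots,\sigma$. The $4\sigma$ underlying elements are distinct, because complementary literals are adjacent. Let $Y=\{w_i,w'_i:1\le i\le\sigma\}$. A \emph{transversal} is a set $R\subseteq Y$ with exactly one element of each pair. For $S\subseteq Y$ define
\[
h_0(S)=\min\{|S|,\,2\sigma-|S|\},\qquad h_R(S)=\min\{h_0(S),\,\Delta+|S\triangle R|\}.
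\]
Both functions are nonnegative, and $h_0\le\sigma$. The function $h_R$ is submodular, since
\[
h_R(S)+|S|=\min\big\{2\sigma,\ 2|S\setminus R|+\min\{2|S\cap R|,\,\sigma+\Delta\}\big\}
\]
is the minimum of a constant and a monotone submodular function.

Let $\delta(X)$ be the number of arcs leaving $X$ among the $2\sigma$ arcs $(z_i,w_i)$ and $(z'_i,w'_i)$. This is a directed cut function, hence submodular. Put
\[
f_0(X)=h_0(X\cap Y)+\sigma\,\delta(X),\qquad f_R(X)=h_R(X\cap Y)+\sigma\,\delta(X).
\]
These formulas depend only on $4\sigma$ statements of the form $x_i\ge p$, so they define functions on the whole original box. Each $f_R$ is nonnegative and submodular. It is nondecreasing in every element outside $Y$, and hence in every variable outside $D$.

Every feasible $X$ has $f_0(X)\ge\sigma$. This is clear if $\delta(X)\ge1$. If $\delta(X)=0$, then $X$ contains one of $z_i,z'_i$, and so one of $w_i,w'_i$, for every $i$. It cannot contain both $w_i$ and $w'_i$. Thus $|X\cap Y|=\sigma$ and $f_0(X)=\sigma$.

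For every transversal $R$, some feasible $X$ has $f_R(X)\le\Delta$. For each $i$, choose the literals $w_i,\bar z'_i$ if $w_i\in R$, and the literals $w'_i,\bar z_i$ otherwise. We have chosen one end of each edge of an induced matching, so the chosen set is independent. By Lemma~\ref{lem:helly} a feasible $X$ satisfies it. Then $X\cap Y=R$ and $\delta(X)=0$, so $f_R(X)\le\Delta$.

Now let $R$ be a uniformly random transversal. For fixed $S$, the quantity $|S\triangle R|-\sigma$ is a sum of at most $\sigma$ independent uniform signs, one for each pair that $S$ meets exactly once. Hoeffding's inequality gives
\[
\Pr[h_R(S)\ne h_0(S)]\le\Pr[\,|S\triangle R|<\sigma-\Delta\,]\le\exp\Big(-\frac{\Delta^2}{2\sigma}\Big)\le\frac1{4(q+1)} .
\]
Fix the random bits of the algorithm and answer its queries according to $f_0$, which is also nonnegative, submodular and nondecreasing outside $D$. With probability at least $3/4$ over $R$, the functions $f_R$ and $f_0$ agree on all the queries and on the output. In that case the algorithm gives the same output on $f_R$, and its value is at least $\sigma$. Averaging over the random bits shows that some fixed $f_R$ is as required. \qed

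\begin{corollary}\label{cor:tight}
Consider algorithms that make $N^{O(1)}$ value queries and succeed with probability at least $1/2$.
\begin{enumerate}
\item[(a)] On every system, the best approximation factor is at least $\Omega(1+\sqrt{\sigma/\log N})$ and at most $O(\sqrt{\sigma/\log N}+\log\log N)$. It is $\Theta(\sqrt{\sigma/\log N})$ whenever $\sigma\ge\log N\,(\log\log N)^2$.
\item[(b)] For $n\ge2$ variables with arbitrary multiplicities, the factor $O(\sqrt{n/\log n})$ is attainable. The factor $o(\sqrt{n/\log n})$ is not, even for binary variables.
\end{enumerate}
The upper bounds are attained in polynomial time.
\end{corollary}
{\bf Proof:} Theorem~\ref{thm:lower} excludes every factor below $\sigma/\Delta=\Omega(\sqrt{\sigma/\log N})$. For the upper bounds use Theorem~\ref{thm:main} with $t=\lceil\log N\rceil$. Part (a) follows from
\[
\log(\sigma+2)\le\log(t+2)+\log(1+\sigma/t)=O(\log\log N+\sqrt{\sigma/t}).
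\]
The upper bound in (b) follows from $\sigma\le n/2$ and $N\ge n$. For the lower bound take the switching system of Section~\ref{sec:examples}, which has $N=n$ and $\sigma=\lfloor n/4\rfloor$. \qed

\section{Conclusions}

The switching number governs the approximability of nonnegative submodular minimization on each system with two variables per inequality, for sets and for multi-sets. Monotone objectives and round-up systems have no packing edges, and the factor $2$ persists as long as the packing edges, or the covering edges, have bounded induced matching number.

For polynomially many queries, our upper and lower bounds agree within a constant factor when $\sigma$ is bounded and when $\sigma\ge\log N(\log\log N)^2$. In between, the algorithm has factor $O(\log\log N)$, and we have not determined whether its additive term can be removed. We also leave open whether Theorem~\ref{thm:main} can be derandomized.

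\end{document}
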